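# On the exact exponential complexity of designing networks resilient to clique blockers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique-blocker-resilient network design problem asks for a cheapest set of new edges such that no vertex blocker of cost below $\beta$ can reduce the maximum clique weight to $\eta$ or less. On $n$ vertices, exhaustive search solves it in $2^{O(n^2)}$ steps. We study how far this can be improved when all vertex weights and blocking costs equal one. Let $s=n-\beta+1$. If $s\le 2\eta$, a classical theorem gives an algorithm with running time $2^n n^{O(1)}$. For all fixed $\eta\ge1$ and $s\ge 2\eta+1$, we prove that the Exponential Time Hypothesis (ETH) rules out time $2^{o(n^2/\log n)}$. For the same parameters, if every missing edge can be built at unit cost, ETH still forces time $2^{n^{2-o(1)}}$, even when an additive error of $n^{2-o(1)}$ is allowed. This follows from a general theorem on edge deletion, which covers every finite family of non-bipartite forbidden subgraphs. The term $o(1)$ cannot be removed: when every missing edge can be built at unit cost, all optimal solutions can be listed in time $O(2^{\delta n^2})$ for every $\delta>0$, even if $\eta$ and $s$ grow with $n$.

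*Keywords:* Networks, Network design, Vertex clique blockers, Edge deletion, Exponential Time Hypothesis

## 1. Introduction

A resilient network should keep some useful structure after an attack. Models of resilient design usually lead to exact algorithms with exponential running times. It is then natural to ask how much of this time is unavoidable. We address this question for networks that must preserve a large clique.

### 1.1. Clique blockers and resilient network design

Let $G=(V,E)$ be a simple graph on $n$ vertices, with vertex weights $\mathbf w$ and blocking costs $\mathbf b$. Denote by $\mathcal B(G,\eta)$ the least cost of a vertex set whose removal leaves no clique of weight above $\eta$. Mahdavi Pajouh, Boginski, & Pasiliao (2014) study this blocker problem, and Furini, Ljubić, Martin, & San Segundo (2019) study its budgeted counterpart.

Zhong, Mahdavi Pajouh, & Prokopyev (2023) introduce the corresponding design problem. Let $\bar E$ be the set of non-adjacent pairs, and let $\check E\subseteq\bar E$ be a set of candidate edges with positive costs $\mathbf c$. The *clique-blocker-resilient network design* problem is

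$$[\text{CBRND}]:\qquad \min_{\hat E\subseteq \check E}\Big\{\sum_{e\in\hat E}c_e\ :\ \mathcal B\big((V,E\cup\hat E),\eta\big)\ge\beta\Big\}.$$

They prove NP-hardness and develop an integer programming (IP) model, a branch-and-cut algorithm and a combinatorial branch-and-bound algorithm. These methods rely on lists of maximal blockers and of minimal clique candidates. Their experiments use 20 vertices, and they relate the observed difficulty to the lengths of these lists.

Trying every $\hat E$ takes $2^{\binom n2+O(n)}$ steps, up to a polynomial factor. In contrast, the blocker problem itself takes only $2^{O(n)}$ steps. Our question is whether the design problem really needs an exponent close to $n^2$.

### 1.2. Edge deletion problems

Adding edges to $G$ means deleting edges from its complement. For a finite family $\mathcal F$ of graphs, let $\operatorname{del}_{\mathcal F}(H)$ be the least number of edges whose deletion from $H$ leaves no subgraph isomorphic to a member of $\mathcal F$. When $\mathcal F$ consists of one complete graph, this is the *edge blocker clique problem* (Mahdavi Pajouh, 2020; Zhou, Jiang, Zhu, & Rossi, 2026).

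NP-hardness results for such problems go back to Yannakakis (1981); see Gishboliner & Honest (2026) for recent progress. Aravind, Sandeep, & Sivadasan (2017) exclude algorithms that are subexponential in the number of deletions, for a forbidden induced subgraph with at least two edges.

The closest work to ours is by Alon, Shapira, & Sudakov (2009). They approximate $\operatorname{del}_{\mathcal F}$ within $\varepsilon n^2$ in polynomial time for every fixed $\varepsilon>0$. They also prove that, if $\mathcal F$ has no bipartite member, approximation within $n^{2-\delta}$ is NP-hard for every $\delta>0$. This does not locate the exponent of the running time. We know of no earlier lower bound beyond $2^{\Omega(n)}$ for CBRND or for triangle deletion. Quadratic exponents are known to be necessary under ETH for some other problems, notably list edge coloring (Kowalik & Socała, 2018).

### 1.3. Our contribution and the paper structure

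We consider unit vertex weights and blocking costs, and put $s=n-\beta+1$. We call an instance *uniform* if, in addition, every missing edge is a candidate of cost one.

Section 2 shows that $s\le2\eta$ allows running time $2^nn^{O(1)}$. The next two sections show that this threshold is sharp under ETH, for all fixed $\eta\ge1$ and $s\ge2\eta+1$:

* With a restricted candidate set and unit edge costs, time $2^{o(n^2/\log n)}$ is impossible; see Section 3. Exhaustive search is therefore optimal up to a factor of $\log n$ in the exponent.
* For uniform instances, time $2^{g(n)}$ is impossible, even with additive error $g(n)$, where $g(n)=n^2 2^{-C\sqrt{\log n}}$ and $C$ depends on $\eta$ and $s$; see Section 4. We prove this for $\operatorname{del}_{\mathcal F}$ and every finite family $\mathcal F$ without bipartite members. For finite families, this turns the NP-hardness of Alon et al. (2009) into a nearly optimal time bound.

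For fixed $\eta$ and $s$, both lists of Zhong et al. (2023) have polynomial length. Hence, these bounds persist when their IP model has polynomial size.

Section 5 proves, unconditionally, that all uniform instances can be solved in time $O(2^{\delta n^2})$ for every $\delta>0$. Here $\eta$ and $s$ are arbitrary, so the forbidden subgraphs may have linearly many vertices. Section 6 concludes the paper.

## 2. Structural properties

### 2.1. Notation and assumptions

We write $\alpha$ for the independence number, $\tau$ for the vertex cover number, and $[m]=\{1,\dots,m\}$. Logarithms are to base two. Running times count arithmetic operations on costs as single steps. As in Zhong et al. (2023), instances are assumed feasible.

**Definition 1.** An instance is a *unit instance* if $\mathbf w=\mathbf b=\mathbf 1$ and $\eta,\beta$ are positive integers. For such an instance, $s=n-\beta+1$. It is *uniform* if also $\check E=\bar E$ and $\mathbf c=\mathbf 1$.

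ETH states that, for some $c>0$, no algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. We use the following known results.

* **(F1)** Under ETH, 3-SAT with $M$ clauses has no $2^{o(M)}$ algorithm (Impagliazzo, Paturi, & Zane, 2001). By the linear-size reductions of Garey, Johnson, & Stockmeyer (1976), vertex cover in $N$-vertex graphs of maximum degree three has no $2^{o(N)}$ algorithm.
* **(F2)** There are constants $\varepsilon_0,c>0$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula with $M$ clauses to an integer $\tau_0$ and a graph $\Gamma$ of maximum degree three on $N$ vertices, where $M\le N=O(M\log^cM)$. If the formula is satisfiable, then $\tau(\Gamma)\le\tau_0$. Otherwise, $\tau(\Gamma)\ge\tau_0+\varepsilon_0N$. This combines the quasi-linear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007) with the linear-size reductions of Papadimitriou & Yannakakis (1991) and Alimonti & Kann (2000).
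* **(F3)** Subdividing an edge twice increases $\tau$ by exactly one (Poljak, 1974).

### 2.2. Feasible solutions and a threshold

Let $\mathcal F_{\eta,s}$ be the family of $s$-vertex graphs with independence number at most $\eta$. A graph is *$(\eta,s)$-free* if it has no subgraph in this family. Equivalently, every $s$ of its vertices include $\eta+1$ independent ones.

**Lemma 1.** *Consider a unit instance, and let $H$ be the complement of $G$. A set $\hat E\subseteq\check E$ is feasible if and only if $H-\hat E$ is $(\eta,s)$-free.*

**Proof.** Feasibility means that removing any $\beta-1$ vertices leaves a clique of size $\eta+1$. Such a removal leaves exactly $s$ vertices, and the cliques of the designed network are the independent sets of $H-\hat E$. □

The family $\mathcal F_{\eta,s}$ has no bipartite member when $s\ge2\eta+1$. Below this value, a classical theorem determines the feasible solutions.

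**Proposition 1.** *Unit instances with $s\le2\eta$ can be solved in time $2^nn^{O(1)}$, for arbitrary $\check E$ and $\mathbf c$.*

**Proof.** Put $k=s-\eta-1$ and $I=H-\hat E$. Then $\hat E$ is feasible if and only if every $s$-vertex subgraph of $I$ has vertex cover number at most $k$.

By Erdős & Gallai (1961), a graph with $\tau\ge k+1$ has a subgraph with $\tau=k+1$ on at most $2k+2$ vertices. Since $2k+2\le s$, feasibility is equivalent to $\tau(I)\le k$. That is, the designed network must contain a clique of size $n-k=\beta+\eta$. We try every vertex set of this size and choose the cheapest one that can be completed to a clique. □

For example, let $G$ be a five-cycle and $\eta=1$. If $\beta=4$, then $s=2$ and all five missing edges are needed. If $\beta=3$, then $s=3$ and no new edge is needed, although $G$ has no clique of size $\beta+\eta$.

### 2.3. Placing a sparse graph in a small grid

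Both lower bounds represent the vertices of a sparse graph by the edges of a much smaller network. Kowalik & Socała (2018) similarly store variables on edges. Routing at a logarithmic loss is also a familiar device; see Marx (2010). We need the following form of it.

An *even subdivision* of a graph inserts an even number of vertices into each edge.

**Lemma 2.** *Let $\Gamma$ have $N$ vertices and maximum degree three. In polynomial time, one can construct an oriented even subdivision $\Gamma'$ of $\Gamma$ with $O(N\log N)$ arcs, an integer $m=O(\sqrt{N\log N})$, maps $\operatorname{row},\operatorname{col}:V(\Gamma')\to[m]$, and a type $\kappa(e)\in[24]$ for each arc $e$, such that:*

*(i) the map $v\mapsto(\operatorname{row}(v),\operatorname{col}(v))$ is injective;*

*(ii) if arcs $uv$ and $u'v'$ have the same type, then $\operatorname{row}(u)=\operatorname{row}(u')$ if and only if $\operatorname{row}(v)=\operatorname{row}(v')$, and the same holds for $\operatorname{col}$.*

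**Proof.** See Appendix A. □

In particular, an arc is determined by its type and its tail, and also by its type and its head. Let $\Gamma^*$ be obtained by replacing each arc of $\Gamma'$ by a path with nine edges. By (F3),

$$\tau(\Gamma^*)=\tau(\Gamma)+\theta, \tag{1}$$

where $\theta$ is half the number of inserted vertices.

## 3. Lower bound for restricted candidate sets

**Proposition 2.** *Assume ETH, and fix integers $\eta\ge1$ and $s\ge2\eta+1$. No algorithm solves the unit instances with these parameters and $\mathbf c=\mathbf 1$ in time $2^{o(n^2/\log n)}$. The same holds if, instead of fixing $s$, we require $\beta=\lfloor\sigma n\rfloor$ for a fixed rational $\sigma\in(0,1)$.*

**Proof.** Apply Lemma 2 to a graph $\Gamma$ of maximum degree three.

*Step 1: two auxiliary graphs.* For each arc $e=uv$ of type $\kappa$, define

$$A_0(e)=\operatorname{row}(u),\qquad A_i(e)=(\kappa,i,\operatorname{row}(u))\ \ (1\le i\le4),\qquad A_5(e)=\operatorname{row}(v),$$

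$$B_0(e)=\operatorname{col}(u),\qquad B_i(e)=(\kappa,i,\operatorname{col}(u))\ \ (1\le i\le3),\qquad B_4(e)=\operatorname{col}(v).$$

Let $H_A$ have as vertices $[m]$ and the triples $A_i(e)$, and as edges all pairs $A_i(e)A_{i+1}(e)$. Define $H_B$ in the same way, on a disjoint vertex set. We call the elements of $[m]$ *basic*, and the middle entry of a triple its *level*.

By Lemma 2(ii), each triple determines the whole sequence in which it occurs. Thus, $H_A$ and $H_B$ consist of internally disjoint paths or cycles, of lengths five and four respectively, attached to basic vertices. Both graphs are triangle-free and have $O(m)$ vertices and edges.

*Step 2: an induced copy of $\Gamma^*$.* A *cell* is a pair in $V(H_A)\times V(H_B)$, consisting of a row and a column. Two cells are adjacent if they agree in one coordinate and are adjacent in the other.

Place each $v\in V(\Gamma')$ at the cell $(\operatorname{row}(v),\operatorname{col}(v))$. Place the path that replaces an arc $e$ at the cells

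$$(A_0,B_0),(A_1,B_0),(A_1,B_1),(A_2,B_1),\dots,(A_4,B_3),(A_4,B_4),(A_5,B_4),$$

with all symbols evaluated at $e$. An inner cell determines $\kappa(e)$, the row of the tail, and the column of the tail or of the head. The level of its row tells which end is meant when its column is basic. By Lemma 2, the cell determines $e$, so the placement is injective.

We check that it creates no extra adjacency between occupied cells.

* Suppose two adjacent cells share a row. This row is not basic, since occupied cells in basic rows have basic columns, which are pairwise non-adjacent. If its level is $i$, the columns are $B_{i-1}(e)$ and $B_i(e')$, where $e,e'$ have the same type and tail row. Adjacency forces equal tail columns or equal head columns. Hence, $e=e'$.
* Suppose they share a column and their rows have levels $i$ and $i+1$. The column then has level $i$. The two arcs have the same type, tail row and tail column, so they coincide.
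* Suppose they share a column and one row is basic. The column is then basic. The other cell is $(A_1(e),B_0(e))$ or $(A_4(e),B_4(e))$ for some $e$, and the first cell is the tail or the head of $e$, respectively.

Thus, the occupied cells induce exactly $\Gamma^*$.

*Step 3: the case $s=2\eta+1$.* Start with the disjoint union of $H_A$ and $H_B$, and replace each edge by a path with $s-2$ edges. Call these paths *fixed*. For every occupied cell $(A,B)$, add the edge $AB$ and call it *free*. Let $H$ be the resulting graph. Let $G$ be its complement, and let $\check E$ be the set of free edges.

Every cycle of $H$ uses an even number of free edges. An odd cycle therefore uses an odd number of fixed paths. If it has no free edge, triangle-freeness shows that its length is at least $5(s-2)>s$. Otherwise, its length is at least $s$, with equality exactly when it consists of two free edges and one fixed path. By Step 2, these $s$-cycles correspond to the edges of $\Gamma^*$.

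If such a cycle survives in $H-\hat E$, its vertex set has independence number at most $\eta$. If none survives, every $s$ vertices induce a bipartite graph, which has an independent set of size $\eta+1$. By Lemma 1, the feasible solutions are precisely the vertex covers of $\Gamma^*$.

The instance has $n=O(\sqrt{N\log N})$ vertices. By (1), an algorithm with running time $2^{o(n^2/\log n)}$ would compute $\tau(\Gamma)$ in time $2^{o(N)}$, contradicting (F1).

*Step 4: other parameters.* Add isolated vertices to $G$, keeping $\beta$ and $\check E$ unchanged. The feasible solutions do not change, and each new vertex increases $s$ by one. This gives every fixed $s>2\eta+1$. Increasing the number of vertices to $\lceil\beta/\sigma\rceil$ gives the last assertion. □

## 4. Lower bound for uniform instances

In a uniform instance, the fixed paths of Section 3 could be broken cheaply. We therefore need a construction in which every edge lies in few forbidden subgraphs.

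### 4.1. Colorful cycles

**Definition 2.** For $\ell\ge3$, a graph is *$\ell$-colored* if its vertices have colors $0,\dots,\ell-1$ and every edge joins colors that are consecutive modulo $\ell$. A *colorful cycle* is a cycle $y_0y_1\cdots y_{\ell-1}$ in which $y_j$ has color $j$.

To exclude unwanted cycles, we use the sphere argument of Behrend (1946), as applied to graphs by Ruzsa & Szemerédi (1978) and Alon (2002). The additional task is to make the intended cycles overlap in a prescribed pattern.

**Lemma 3.** *Fix $\ell\ge3$, and let $\Gamma$ and $\Gamma^*$ be as in Section 2.3. In polynomial time, one can construct an $\ell$-colored graph $H_0$ with at most $\sqrt N\,2^{O(\sqrt{\log N})}$ vertices and $O(N\log N)$ colorful cycles, in which the least number of edges meeting all colorful cycles is $\tau(\Gamma^*)$.*

**Proof.** *Step 1: lines.* Let $d=\lceil\sqrt{\log m}\rceil$ and $q=\lceil m^{1/d}\rceil$, and identify $[m]$ with a subset of $[q]^d$. For $v\in V(\Gamma')$, put

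$$\Delta(v)=\operatorname{col}(v)-\operatorname{row}(v),\qquad \rho(v)=\|\Delta(v)\|_2^2,\qquad P_j(v)=\operatorname{row}(v)+j\Delta(v)\quad(0\le j<\ell).$$

Any two of these points, together with their indices, determine $v$. We also have the following property, with subscripts taken modulo $\ell$.

(∗) *Let $v_0,\dots,v_{\ell-1}$ have the same value of $\rho$, and suppose that $P_j(v_{j-1})=P_j(v_j)$ for all $j$. Then $v_0=\dots=v_{\ell-1}$.*

Indeed, the hypothesis gives $\Delta(v_0)+\dots+\Delta(v_{\ell-2})=(\ell-1)\Delta(v_{\ell-1})$. All these vectors have the same length, so the equality case of the triangle inequality makes them equal. The rows of the $v_j$ then coincide, and Lemma 2(i) applies.

*Step 2: a template.* A *block* is the union of the three colorful cycles

$$p^0p^1c_2\cdots c_{\ell-1},\qquad \bar p^0p^1c'_2\cdots c'_{\ell-1},\qquad \bar p^0\bar p^1c''_2\cdots c''_{\ell-1},$$

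with only the identifications $c_2=c'_2$ and $c'_{\ell-1}=c''_{\ell-1}$. Its *terminals* are $p^0,p^1,\bar p^0,\bar p^1$.

A block has no other colorful cycle. For $\ell=3$, it has one vertex of color two and three edges between terminals. For $\ell>3$, it has exactly three paths with colors $2,\dots,\ell-1$, and each extends in one way.

Let $Z$ be a chain of three blocks $Z_1,Z_2,Z_3$, where $Z_h$ has terminals $p^j=p^j_{h-1}$ and $\bar p^j=p^j_h$. Note that $Z_1$ and $Z_3$ are vertex-disjoint. Call $p_0^0p_0^1$ and $p_3^0p_3^1$ the *end edges*.

The nine displayed cycles of $Z$ form a sequence. Consecutive cycles share exactly one edge, and other pairs share none. Call the eight shared edges and the two end edges *live*. Each of the nine cycles has exactly two live edges.

*Step 3: the graph.* The *signature* of an arc $e=uv$ is $\xi(e)=(\kappa(e),\rho(u),\rho(v))$. For a vertex $z$ of $Z$ with color $j$, define

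$$\phi_e(z)=\begin{cases}
(\rho(u),j,P_j(u)) & \text{if } z=p_0^j,\\
(\rho(v),j,P_j(v)) & \text{if } z=p_3^j,\\
(\xi(e),z,P_j(u)) & \text{if } z \text{ is any other vertex of } Z_1\cup Z_2,\\
(\xi(e),z,P_j(v)) & \text{if } z \text{ is a non-terminal vertex of } Z_3.
\end{cases}$$

Give this vertex color $j$, and let $H_0$ be the union of the images $\phi_e(Z)$. Call vertices of the first two kinds *basic*. There are $O(d^2q^4)$ signatures and at most $(2\ell q)^d$ points. Hence, $H_0$ has at most $m\,2^{O(\sqrt{\log m})}$ vertices.

When we consider block $Z_h$, we associate a point with the image of each of its vertices. This point is normally the third entry. The exception is $\phi_e(p_2^j)$ in $Z_3$, to which we associate $P_j(v)$. This is well defined by Lemma 2(ii), because $P_0=\operatorname{row}$ and $P_1=\operatorname{col}$.

With this convention, the image under $\phi_e$ of an edge of $Z_h$ joins two points $P_j(w)$ and $P_{j'}(w)$, where $j,j'$ are its colors. Here $w$ is the tail of $e$ if $h\le2$, and the head of $e$ if $h=3$.

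The end edges are mapped to edges between basic vertices. There is one such edge for each non-isolated vertex of $\Gamma'$. Every other edge of $Z$ has an endpoint with a non-basic image, which reveals the signature. The image of the edge also reveals the edge of $Z$ itself, because $Z_1$ and $Z_3$ are disjoint. Its two points then determine $w$, and therefore $e$. Thus, the copies of $Z$ share only the intended end edges.

*Step 4: there are no other colorful cycles.* Let $y_0\cdots y_{\ell-1}$ be colorful. The vertices $y_2,\dots,y_{\ell-1}$ are images of non-terminal vertices and form a path. They therefore have one signature $\xi$ and come from one block $Z_h$.

The edges $y_1y_2$ and $y_{\ell-1}y_0$ also come from $Z_h$ with signature $\xi$. They identify terminals $z_1,z_0$ of $Z_h$ corresponding to $y_1,y_0$. There are two cases.

* If $y_0$ or $y_1$ is non-basic, then $y_0y_1$ is an image of $z_0z_1$ with signature $\xi$. Here we again use that $Z_1$ and $Z_3$ are disjoint.
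* If both are basic, then $z_0z_1$ is the end edge in $Z_h$. The edge $y_0y_1$ belongs to a vertex of $\Gamma'$ whose value of $\rho$ is the one that $\xi$ prescribes for this end.

In both cases, the cycle lies over one of the three colorful cycles of $Z_h$. Its edges are supplied by vertices $w$ of $\Gamma'$ with a common value of $\rho$. By (∗), these vertices coincide. Together with the type in $\xi$, this vertex determines a single arc. The cycle is thus one of the nine intended cycles of that arc.

Finally, an edge that is not the image of a live edge lies in only one colorful cycle. In a set meeting all colorful cycles, it can be replaced by a live edge of that cycle. The images of the live edges and the colorful cycles form the vertices and edges of $\Gamma^*$, apart from isolated vertices. The lemma follows. □

### 4.2. Finite families of forbidden subgraphs

Write $F\to F'$ if there is a homomorphism from $F$ to $F'$. Every graph is homomorphically equivalent to a subgraph called its *core*, all of whose endomorphisms are automorphisms (Hell & Nešetřil, 1992). Alon (2002) uses cores in a related way for property testing.

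We also need a theorem of Erdős (1964). For fixed $k,h$ and large $p$, every $k$-uniform hypergraph with $p$ vertices and more than $p^{k-h^{1-k}}$ edges contains a complete $k$-partite hypergraph with parts of size $h$.

**Proposition 3.** *Assume ETH. Let $\mathcal F$ be a nonempty finite family of non-bipartite graphs. There is a constant $C$ such that, with $g(n)=n^22^{-C\sqrt{\log n}}$, no algorithm approximates $\operatorname{del}_{\mathcal F}$ on $n$-vertex graphs within additive error $g(n)$ in time $O(2^{g(n)})$.*

**Proof.** Since $\mathcal F$ is finite, we can choose $F_0\in\mathcal F$ such that $F\to F_0$ implies $F_0\to F$ for all $F\in\mathcal F$. Let $K$ be the core of $F_0$, and put $k=|V(K)|$ and $h=|V(F_0)|$. The graph $K$ is not bipartite, so a shortest odd cycle in it is induced. Label this cycle $0,\dots,\ell-1$.

Take $\Gamma$ from (F2), and apply Lemma 3 to obtain $H_0$ with $n_0$ vertices. Put $\gamma=h^{1-k}$ and $t=\lceil(\log N)^{2/\gamma}\rceil$. Construct $H$ as follows.

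* Replace each vertex of $H_0$ by $t$ copies of the same color, and each edge by a complete bipartite graph.
* For each vertex $o$ of $K$ outside the cycle, add an *outer part* of $tn_0$ vertices of color $o$. Join it to all vertices whose color is adjacent to $o$ in $K$.

The coloring is a homomorphism $H\to K$. We claim that, for large $N$,

$$t^2\big(\tau(\Gamma^*)-\varepsilon_0N/2\big)\le\operatorname{del}_{\mathcal F}(H)\le t^2\tau(\Gamma^*). \tag{2}$$

For the upper bound, take a smallest edge set meeting all colorful cycles of $H_0$. Delete all copies of its edges, and call the remaining graph $H'$. Suppose $H'$ contains some $F\in\mathcal F$. Then $F\to K\to F_0$, so $K\to F_0\to F$.

The composition $K\to F\to H'\to K$ is an automorphism of $K$. Precomposing with its inverse, we get a homomorphism $K\to H'$ that sends each vertex to a vertex of its own color. The image of the chosen cycle projects to a colorful cycle of $H_0$ with no deleted edge. This is a contradiction.

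For the lower bound, let $D$ be an edge set such that $H-D$ contains no member of $\mathcal F$. Independently and uniformly, choose one copy of each vertex of $H_0$ and one vertex from each outer part. For each edge of $D$ whose two ends are chosen, mark edges of $H_0$ as follows.

* If it is a copy of an edge of $H_0$, mark that edge.
* If it joins a copy of $y$ to an outer part, mark all edges at $y$.
* If it joins two outer parts, mark all edges of $H_0$.

In these three cases, both ends are chosen with probabilities $t^{-2}$, $t^{-2}n_0^{-1}$ and $t^{-2}n_0^{-2}$. At most $1$, $n_0$ and $n_0^2$ edges are marked, respectively. The expected number of marked edges is therefore at most $|D|/t^2$.

Fix a colorful cycle $Q$ of $H_0$. Consider the $k$ classes formed by the copies of its vertices and by the outer parts. Form a $k$-partite hypergraph whose edges are the transversals that span a color-respecting copy of $K$ in $H-D$. If $Q$ has no marked edge, the chosen transversal is such a hyperedge.

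This hypergraph contains no complete $k$-partite hypergraph with parts of size $h$. Otherwise, $H-D$ would contain $F_0$, because $F_0\to K$. Apply the theorem of Erdős after restricting each outer part to $t$ vertices, and average over these restrictions. The density of the hypergraph is then at most $k^kt^{-\gamma}$. This also bounds the probability that $Q$ has no marked edge.

Now mark one more edge in each colorful cycle without a marked edge. Taking expectations and using Lemma 3 gives

$$\tau(\Gamma^*)\le |D|/t^2+O(N\log N)\,t^{-\gamma}=|D|/t^2+O(N/\log N).$$

This proves (2).

By (1), (2) and (F2), the value $\operatorname{del}_{\mathcal F}(H)$ is at most $t^2(\tau_0+\theta)$ if the formula is satisfiable. Otherwise, it is at least $t^2(\tau_0+\theta+\varepsilon_0N/2)$.

The graph $H$ is built in polynomial time. It has $n\le ktn_0$ vertices, so $n^2\le M2^{C_0\sqrt{\log M}}$ for some constant $C_0$. Take $C=2C_0$. Since $g$ is eventually increasing,

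$$g(n)\le M\,2^{C_0\sqrt{\log M}-C\sqrt{(\log M)/2}}+O(1)=o(M).$$

As $N\ge M$, an additive error of $g(n)$ distinguishes the two cases. The assumed algorithm would thus solve 3-SAT in time $2^{o(M)}$, contradicting (F1). □

The assumption on $\mathcal F$ is necessary. If $\mathcal F$ has a bipartite member, then graphs avoiding $\mathcal F$ have $O(n^{2-c})$ edges for some $c>0$ (Kővári, Sós, & Turán, 1954). Enumerating them computes $\operatorname{del}_{\mathcal F}$ in time $2^{O(n^{2-c}\log n)}$.

**Proposition 4.** *Assume ETH, and fix integers $\eta\ge1$ and $s\ge2\eta+1$. There is a constant $C$ such that, with $g(n)=n^22^{-C\sqrt{\log n}}$, no algorithm approximates the optimal value of uniform instances with these parameters within additive error $g(n)$ in time $O(2^{g(n)})$.*

**Proof.** By Lemma 1, the optimal value is $\operatorname{del}_{\mathcal F_{\eta,s}}(H)$, where $H$ is the complement of $G$. The family is finite, contains the complete graph on $s$ vertices, and has no bipartite member. Apply Proposition 3. □

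For $\eta=1$, this covers the edge blocker clique problem with any fixed clique bound $s-1\ge2$.

## 5. A faster algorithm for uniform instances

We show that every optimal solution is close to a graph from a small list. For a fixed forbidden family, approximation by a regular partition is the method of Alon et al. (2009). Here $s$ may be linear in $n$, and feasibility must be preserved exactly. We handle this with two applications of Gordan's lemma.

### 5.1. Approximation by blow-ups

A graph is a *$k$-blow-up* if its vertices can be divided into at most $k$ independent classes, any two of which are joined completely or not at all.

For a graph $R$ on $[k]$ and $x\in\mathbb Z_{\ge0}^k$, let $R[x]$ be the blow-up of $R$ with class sizes $x_i$. Put $|x|=\sum_ix_i$. The independence number of $R[x]$ is

$$\alpha_R(x)=\max\Big\{\sum_{i\in U}x_i : U\text{ is independent in }R\Big\}.$$

This function is subadditive. We use three known results, in which $d(X,Y)$ denotes edge density and regularity has its usual meaning.

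* **(F4) Gordan's lemma** (see Schrijver, 1986, Chapter 16). The nonnegative integer solutions of a finite homogeneous system of integer linear inequalities are the nonnegative integer combinations of finitely many such solutions.
* **(F5) Embedding lemma** (see Komlós & Simonovits, 1996). For all $\gamma>0$, $k$ and $L$, there is $\varepsilon>0$ with the following property. Let $R$ be a graph on $[k]$, and let $U_1,\dots,U_k$ be sufficiently large disjoint vertex sets whose sizes differ by at most one. Suppose $(U_i,U_{i'})$ is $\varepsilon$-regular with density at least $\gamma$ for each edge $ii'$ of $R$. Then, for any $U_i'\subseteq U_i$ with $|U_i'|\ge\gamma|U_i|$, every $R[x]$ with $|x|\le L$ embeds with class $i$ inside $U_i'$.
* **(F6) Strong regularity lemma** (Alon, Fischer, Krivelevich, & Szegedy, 2000, Lemma 4.1). For every $k_1$ and every function $\mathcal E:\mathbb Z_{\ge0}\to(0,1)$, there is $T$ with the following property. Every graph with at least $T$ vertices has an equipartition into sets $V_i$, $i\in[k]$, refined by an equipartition into sets $V_{i,j}\subseteq V_i$, $j\in[l]$, where $k\ge k_1$ and $kl\le T$. For every $i<i'$, all but $\mathcal E(k)l^2$ pairs $(V_{i,j},V_{i',j'})$ are $\mathcal E(k)$-regular. For all but $\mathcal E(0)\binom k2$ pairs $i<i'$, all but $\mathcal E(0)l^2$ pairs $(j,j')$ satisfy $|d(V_{i,j},V_{i',j'})-d(V_i,V_{i'})|<\mathcal E(0)$.

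**Lemma 4.** *For every $\gamma\in(0,1/10)$, there are $k_0$ and $n_1$ with the following property. Let $n\ge n_1$, $\eta\ge1$ and $1\le s\le n$. For every $(\eta,s)$-free graph $I$ on $n$ vertices, there is an $(\eta,s)$-free $k_0$-blow-up $J$ on the same vertices with $|E(I)\setminus E(J)|\le7\gamma n^2$.*

**Proof.** *Step 1: constants.* For each graph $R$ on $[k]$, apply (F4) to the pairs $(x,a)$ with $\alpha_R(x)\le a$. There are finitely many such $R$. Hence, there is $L(k)$ such that, for every $R$, each $x$ has a decomposition

$$x=x_{(1)}+\dots+x_{(p)},\qquad |x_{(h)}|\le L(k),\qquad \sum_h\alpha_R(x_{(h)})\le\alpha_R(x). \tag{3}$$

Put $\mathcal E(0)=\gamma^2$. For $k\ge1$, choose $\mathcal E(k)\le\gamma/k^2$ small enough for (F5) with $\gamma$, $k$ and $L(k)$. Apply (F6) to $I$ with $k_1=\lceil1/\gamma\rceil$, and put $k_0=T+1$. All these constants are independent of $\eta$ and $s$.

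*Step 2: candidate blow-ups.* For each $i$, independently permute the second indices of the sets $V_{i,j}$ at random. Say that $i<i'$ *deviates* at $j$ if

$$|d(V_{i,j},V_{i',j})-d(V_i,V_{i'})|\ge\gamma^2.$$

Call $j$ *good* if all pairs $(V_{i,j},V_{i',j})$ are $\mathcal E(k)$-regular and at most $\gamma k^2$ pairs deviate at $j$.

The first condition fails with probability at most $\gamma/2$. The expected number of deviating pairs is at most $\gamma^2k^2$, so the second fails with probability at most $\gamma$. We may therefore assume that the indices $1,\dots,r$ are good, where $r\ge(1-2\gamma)l$.

For $j\in[r]$, let $R_j$ join $i$ and $i'$ when $d(V_{i,j},V_{i',j})\ge\gamma$. Choose $V_i'\subseteq V_i$ of size $\lfloor(1-4\gamma)n/k\rfloor$. Let $J_j$ be the blow-up of $R_j$ on the sets $V'_i$, with all remaining vertices isolated.

An edge of $I$ that is missing from $J_j$ is of one of four kinds:

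* it meets one of the remaining vertices, which accounts for at most $(4\gamma n+k)n$ edges;
* it lies inside some $V_i'$, which accounts for at most $\gamma n^2/2$ edges;
* it joins $V_i'$ and $V_{i'}'$ for a deviating pair, which accounts for at most $\gamma n^2$ edges;
* it lies in a pair with $d(V_i,V_{i'})<\gamma+\gamma^2$, which accounts for at most $\gamma n^2$ edges.

For large $n$, the total is at most $7\gamma n^2$. It remains to prove that some $J_j$ is $(\eta,s)$-free.

*Step 3: combining violations.* Suppose instead that each $J_j$ has a set of $s$ vertices with independence number at most $\eta$. Let this set contain $x_i^j$ vertices of $V_i'$ and $u^j$ remaining vertices. Then

$$|x^j|+u^j=s,\qquad \alpha_{R_j}(x^j)+u^j\le\eta\qquad(j\in[r]). \tag{4}$$

Regard (4) as a homogeneous linear system in all the variables $x^j,u^j,s,\eta$. Since $k,r\le T$, only finitely many such systems can arise. By (F4), there is a constant $\Lambda=\Lambda(\gamma)$ such that our solution is a combination, with integer coefficients $a_1,\dots,a_\Lambda\ge0$, of solutions

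$$(x_h^1,u_h^1,\dots,x_h^r,u_h^r,s_h,\eta_h),\qquad h\in[\Lambda],$$

whose entries are integers between $0$ and $\Lambda$.

Write $a_h=\sum_{j=1}^r a_{hj}$ with integers $0\le a_{hj}\le a_h/r+1$. Define $y^j=\sum_ha_{hj}x_h^j$ and $v^j=\sum_ha_{hj}u_h^j$. By (4) and subadditivity,

$$\sum_j\big(|y^j|+v^j\big)=\sum_ha_hs_h=s,\qquad \sum_j\big(\alpha_{R_j}(y^j)+v^j\big)\le\sum_ha_h\eta_h=\eta. \tag{5}$$

Moreover, for large $n$,

$$y_i^j\le\frac{x_i^j}{r}+\Lambda^2\le(1-2\gamma)\frac n{kl}+\Lambda^2\le(1-\gamma)|V_{i,j}|. \tag{6}$$

*Step 4: embedding.* Decompose each $y^j$ according to (3), with $R=R_j$. Embed the corresponding blow-ups into $I$ one at a time, disjointly, with class $i$ inside $V_{i,j}$. By (6), at least a $\gamma$-fraction of every $V_{i,j}$ is always unused, so (F5) applies at each step. Then add any $\sum_jv^j$ unused vertices, which is possible because $s\le n$.

The resulting set has exactly $s$ vertices. Its independence number in $I$ is at most the sum of the independence numbers of the pieces and of the added single vertices. By (3) and (5), this sum is at most $\eta$. This contradicts the assumption on $I$. □

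### 5.2. The algorithm

**Proposition 5.** *Fix $\delta>0$ and $\lambda\ge1$. Consider unit instances with $\check E=\bar E$, edge costs in $[1,\lambda]$, and arbitrary $\eta$ and $\beta$. All optimal solutions can be listed in time $O(2^{\delta n^2})$. In particular, this holds for uniform instances.*

**Proof.** Choose $\gamma$ so small that $\varepsilon=7(1+\lambda)\gamma$ satisfies $\varepsilon<1/2$ and $\varepsilon\log(e/\varepsilon)<\delta/2$. Take $k_0$ and $n_1$ from Lemma 4. Instances with $n<n_1$ are solved by exhaustive search.

Let $\hat E$ be optimal, put $I=H-\hat E$, and take $J$ from Lemma 4. The graph $I'=H\cap J$ is $(\eta,s)$-free. Since every edge of $H$ is a candidate, $I'$ also represents a feasible solution.

We have $|E(I)\setminus E(I')|\le7\gamma n^2$. By optimality, the total cost of $E(I')\setminus E(I)$ is at most that of $E(I)\setminus E(I')$. Hence, $|E(I')\setminus E(I)|\le7\lambda\gamma n^2$, and $I$ differs from $H\cap J$ in at most $\varepsilon n^2$ pairs.

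The algorithm enumerates the at most $k_0^n2^{k_0^2}$ blow-ups $J$. For each, it enumerates all subgraphs of $H$ that differ from $H\cap J$ in at most $\varepsilon n^2$ pairs. There are at most $(e/\varepsilon)^{\varepsilon n^2}$ of them. It tests each for feasibility in time $4^nn^{O(1)}$ and keeps the cheapest solutions. The total time is $O(2^{\delta n^2})$. □

The assumption $\check E=\bar E$ cannot be dropped. To see this, we use a construction that appears in Balogh & Petříčková (2014). Let $4$ divide $n$, and take $\eta=1$, $s=3$ and $\mathbf c=\mathbf 1$. Let $H$ be a complete bipartite graph with equal sides, together with a perfect matching inside one side. Only the bipartite edges are candidates. Each candidate lies in exactly one triangle, so there are $2^{n^2/8}$ optimal solutions.

## 6. Conclusion

For unit vertex data and fixed $\eta$ and $s$, the complexity of CBRND changes sharply at $s=2\eta+1$. Below this value, time $2^nn^{O(1)}$ suffices. From this value on, ETH forces time $2^{n^{2-o(1)}}$, even for uniform instances. Thus, under ETH, no improvement of the bounds, cuts or enumeration procedures of Zhong et al. (2023) can give worst-case time $2^{O(n^{2-\varepsilon})}$ for any $\varepsilon>0$. Uniform instances nevertheless admit an exponent below every constant multiple of $n^2$. That algorithm inherits very large constants from the regularity lemma and is not intended for computation.

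Two gaps remain. The first is the factor $\log n$ in Proposition 2. Our instances are described by $O(n^2)$ bits, whereas a general $N$-vertex graph of maximum degree three needs $\Theta(N\log N)$ bits. Removing this factor therefore seems to require a different kind of reduction. The second is the gap between Propositions 4 and 5. It would also be of interest to determine the exponent for uniform instances when $\eta$ and $s$ grow with $n$.

## Appendix A. Proof of Lemma 2

We use the theorem of Beneš (1964) and Waksman (1968) in the following form. Every permutation $\pi$ of $\{0,1\}^r$ can be factored, in time polynomial in $2^r$, as $\pi_{2r-1}\circ\dots\circ\pi_1$, where the permutation $\pi_t$ changes only coordinate $j_t=\min\{t,2r-t\}$.

We may assume that $N$ is large. Put $r=\lceil\log N\rceil+2$, and name the vertices of $\Gamma$ by distinct words of length $r-2$. The four *ports* of a vertex are obtained by prefixing two bits to its name. Assign distinct ports to the edges at each vertex, and orient the edges arbitrarily. Choose $\pi$ so that it maps the tail port of every edge to its head port.

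For an edge with tail port $w_0$, put $w_t=\pi_t(w_{t-1})$. Subdivide the edge by the $2r$ vertices $(t,w_t)$, $0\le t\le2r-1$. Different edges receive different vertices, since each $\pi_t$ is a permutation. This defines $\Gamma'$, which has $O(N\log N)$ arcs.

Put $r''=\lceil(r+\log r)/2\rceil$ and $r'=r-r''\ge2$. Split each word as $w=(w',w'')$, with parts of lengths $r'$ and $r''$. Let $S$ be the left cyclic shift on words of length $r''$. Put $h_0=0$ and $h_t=\max\{0,j_t-r'-1\}$ for $t\ge1$. Define

$$\operatorname{row}(t,w)=(t,w'),\qquad \operatorname{col}(t,w)=S^{h_t}(w'').$$

For an original vertex $v$ whose port with prefix $00$ is $(w',w'')$, put $\operatorname{row}(v)=(*,w')$ and $\operatorname{col}(v)=w''$. Property (i) is immediate. There are at most $(2r+1)2^{r'}$ rows and $2^{r''}$ columns. Both numbers are $O(\sqrt{r2^r})=O(\sqrt{N\log N})$.

Consider the bipartite graph formed by the distinct pairs $(\operatorname{row}(u),\operatorname{row}(v))$ over all arcs $uv$. Its maximum degree is at most four. Indeed, an inner step changes at most one prescribed bit, and a first or last step changes only the two prefix bits.

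Consider the corresponding bipartite graph for columns. We have $|h_t-h_{t-1}|\le1$ and $h_0=h_{2r-1}=0$. Whenever $\pi_t$ acts on $w''$, the affected coordinate is the first one in $S^{h_t}(w'')$. Thus, along an arc, the column is shifted by $-1$, $0$ or $1$, and then its first bit is possibly flipped. The maximum degree is at most six.

By Kőnig's theorem, these bipartite graphs have proper edge colorings with four and six colors, computable in polynomial time. Let the type of an arc be its pair of colors. Each color class is a matching, which gives (ii). □

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science, 237*, 123–134.

Alon, N. (2002). Testing subgraphs in large graphs. *Random Structures & Algorithms, 21*, 359–370.

Alon, N., Fischer, E., Krivelevich, M., & Szegedy, M. (2000). Efficient testing of large graphs. *Combinatorica, 20*, 451–476.

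Alon, N., Shapira, A., & Sudakov, B. (2009). Additive approximation for edge-deletion problems. *Annals of Mathematics, 170*, 371–411.

Aravind, N. R., Sandeep, R. B., & Sivadasan, N. (2017). Dichotomy results on the hardness of H-free edge modification problems. *SIAM Journal on Discrete Mathematics, 31*, 542–561.

Balogh, J., & Petříčková, Š. (2014). The number of the maximal triangle-free graphs. *Bulletin of the London Mathematical Society, 46*, 1003–1006.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences, 32*, 331–332.

Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing, 38*, 551–607.

Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal, 43*, 1641–1656.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM, 54*(3), Article 12.

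Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics, 2*, 183–190.

Erdős, P., & Gallai, T. (1961). On the minimal number of vertices representing the edges of a graph. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 6*, 181–203.

Furini, F., Ljubić, I., Martin, S., & San Segundo, P. (2019). The maximum clique interdiction problem. *European Journal of Operational Research, 277*, 112–127.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1*, 237–267.

Gishboliner, L., & Honest, E. (2026). NP-hardness of the H-free edge-deletion problem. arXiv:2609.09715.

Hell, P., & Nešetřil, J. (1992). The core of a graph. *Discrete Mathematics, 109*, 117–126.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*, 512–530.

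Komlós, J., & Simonovits, M. (1996). Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is eighty* (Vol. 2, pp. 295–352).

Kővári, T., Sós, V. T., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum, 3*, 50–57.

Kowalik, Ł., & Socała, A. (2018). Tight lower bounds for list edge coloring. arXiv:1804.02537.

Mahdavi Pajouh, F. (2020). Minimum cost edge blocker clique problem. *Annals of Operations Research, 294*, 345–376.

Mahdavi Pajouh, F., Boginski, V., & Pasiliao, E. L. (2014). Minimum vertex blocker clique problem. *Networks, 64*, 48–64.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing, 6*, 85–112.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences, 43*, 425–440.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae, 15*, 307–309.

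Ruzsa, I. Z., & Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)* (Vol. II, pp. 939–945).

Schrijver, A. (1986). *Theory of linear and integer programming*. Wiley.

Waksman, A. (1968). A permutation network. *Journal of the ACM, 15*, 159–163.

Yannakakis, M. (1981). Edge-deletion problems. *SIAM Journal on Computing, 10*, 297–309.

Zhong, H., Mahdavi Pajouh, F., & Prokopyev, O. A. (2023). On designing networks resilient to clique blockers. *European Journal of Operational Research, 307*, 20–32.

Zhou, Y., Jiang, H., Zhu, C., & Rossi, A. (2026). Exact clique number manipulation via edge interdiction. arXiv:2601.01869.
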